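# Sharp Costs for Level-set Approximation of Noisy Signed Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the evaluation cost of approximating the zero level set of a signed distance function in dimension $d\ge2$. The function is assumed Hölder smooth of order $\alpha>1$ at the points of its level set only. A point value with $L^p$ error $O(M^{-\beta})$, $p>1$, costs $M$, and accuracy is measured by the expected misclassified volume $\varepsilon$. The optimal adaptive cost has order $\varepsilon^{-1/\beta-(d-1)/\alpha}$. For $\alpha\ge2$ a fixed point set attains this cost. For $1<\alpha<2$ the best non-adaptive scheme loses a factor of exact order $\varepsilon^{-(2-\alpha)/\alpha}$. We also find the optimal error from exact values on a grid of spacing $h$, when $\alpha\ge2$ and the normals satisfy a non-concentration condition. It has order $h^{\alpha d/(d-1)}$, $h^d\log(1/h)$ or $h^{\alpha+1}$ according as $\alpha$ is below, equal to or above $d-1$. No other lattice of the same density gives a better order.

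## 1 Introduction

This paper studies the cost of approximating the level set

$$\mathcal L_0:=\{x:f(x)=0\}=\partial K,\qquad f(x)=f_K(x):=\operatorname{dist}(x,K)-\operatorname{dist}(x,\mathbb R^d\setminus K),$$

from noisy point values of $f$, where $K\subset\mathbb R^d$ is an unknown compact set.

For Lipschitz functions in $W^{\alpha,p}$ with a regular level set and $\alpha>1+1/p$, Croci, Haji-Ali and Powell [1, 2] give an adaptive algorithm with expected cost

$$O\Big(\varepsilon^{-\frac{p+1}{p}\left(\frac1\beta+\frac{d-1}{\alpha}\right)}\Big).\tag{1.1}$$

Uniform refinement gives the same bound with $d$ in place of $d-1$. Their talk [2] demonstrates the method on noisy signed distance functions, which are generally not smooth away from $\mathcal L_0$. It also conjectures that a lack of smoothness away from the level set does not affect the results.

A signed distance function satisfies $|\nabla f|=1$ almost everywhere, so values taken far from $\mathcal L_0$ carry information about it. We ask whether this extra structure lowers the cost, and whether adaptivity is still needed to remove one dimension. We assume Hölder smoothness of order $\alpha>1$ at the points of $\mathcal L_0$ and noise controlled in $L^p$ for some $p>1$. As in [1], only evaluations are charged. Our contributions are the following.

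- **Adaptive schemes.** The optimal cost has order $\varepsilon^{-1/\beta-(d-1)/\alpha}$, which is (1.1) at $p=\infty$. The distance structure cannot lower this exponent, and no further smoothness away from $\mathcal L_0$ is needed to attain it (Theorem 3.7).
- **Non-adaptive schemes.** The optimal cost has order $\varepsilon^{-1/\beta-(d-1)/\alpha-(2-\alpha)_+/\alpha}$. It is attained by sampling only the faces of a coarse mesh. For $\alpha\ge2$, adaptivity therefore gains at most a constant factor (Theorem 3.7).
- **Uniform grids.** The optimal error from exact grid values has order $h^\alpha$ in general. If $\alpha\ge2$ and the normals do not concentrate near any equator of the sphere, it has order $h^{\min\{\alpha+1,\ \alpha d/(d-1)\}}$, with one extra logarithm exactly when $\alpha=d-1$ (Theorem 4.6). For $d=3$ and $\alpha=2$ this is $h^3\log(1/h)$ instead of $h^2$.

Our function class neither contains nor is contained in that of [1]. The first item confirms the conjecture of [2] for the optimal cost in our setting. We make no claim about the particular algorithm of [1].

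The adaptive exponent with $\beta=1/2$ is familiar from active learning [3, 4], and noise-free level-set approximation is treated in [5]. Those lower bounds do not impose $|\nabla f|=1$. The use of distant samples for surface reconstruction was developed by Sellán, Batty and Stein [6], who regard each value as a sphere tangent to the surface; see also [7, 8]. We know of no minimax rates in that literature. The closest statistical result is due to Guntuboyina [9], who estimates convex sets from non-adaptive measurements of their support function. His rate corresponds to ours at $\alpha=2$, $\beta=1/2$. Our analysis of grids borrows the empty corridors used for the periodic Lorentz gas [10, 11].

Section 2 states the assumptions and describes a reconstruction algorithm for arbitrary point sets. Section 3 determines the optimal costs. Section 4 treats grids and lattices, and Section 5 concludes.

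## 2 Problem Setup and Algorithm Overview

Let $d\ge2$, let $D=[-2,2]^d$, and let $B$ be the closed unit ball. We write $|\cdot|$ for volume and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. The function $f=f_K$ is 1-Lipschitz, $K=\{f\le0\}$, and $|f|=\operatorname{dist}(\cdot,\mathcal L_0)$.

**Assumption 2.1.** Fix $p\in(1,\infty)$, $\beta>0$ and $\sigma>0$. A call at $x\in D$ with budget $M\ge1$ costs $M$ and returns $\tilde f_M(x)$, where

$$\mathbb E\big[|\tilde f_M(x)-f(x)|^p\big]^{1/p}\le\sigma M^{-\beta}.$$

The errors may be biased and dependent, but are independent of any random numbers used by the algorithm.

*Remark 2.2.* We also allow $\beta=\infty$, meaning exact values at unit cost, with $1/\beta=0$.

**Assumption 2.3.** Fix $\alpha>1$ and $\Lambda>0$. The set $K\subset B$ is compact and non-empty. For each $y\in\mathcal L_0$ there is a polynomial $P_y$ of degree less than $\alpha$ such that $\nu_y:=\nabla P_y(y)$ is a unit vector and

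$$|f(x)-P_y(x)|\le\Lambda|x-y|^\alpha\qquad\text{for }|x-y|\le1.$$

We denote the class of these sets by $\mathcal K$.

**Example 2.4.** Suppose that, within a fixed distance of each boundary point, $K$ is the subgraph in suitable orthonormal coordinates of a function with bounded $C^\alpha$ norm. For integer $\alpha$ we read $C^\alpha$ as $C^{\alpha-1,1}$. Then Assumption 2.3 holds, with $\Lambda$ depending only on $d$, $\alpha$ and these bounds.

Indeed, for $\alpha\le2$ the set $K$ is squeezed, inside $B(y,2r)$, between two half-spaces whose boundaries lie within $O(r^\alpha)$ of the tangent plane. This determines $f$ on $B(y,r)$ up to $O(r^\alpha)$. For $\alpha>2$, the map $(y,s)\mapsto y+s\nu_y$ is a $C^{\alpha-1}$ diffeomorphism onto a neighbourhood of $\mathcal L_0$ of fixed width, and $\nabla f(y+s\nu_y)=\nu_y$ [12, §14.6]. Hence $f$ is $C^\alpha$ there.

The error of an output $\hat K$ is $\mathbb E|K\triangle\hat K|$, the measure used in [2]. An algorithm is *non-adaptive* if it fixes all points and budgets, possibly at random, before seeing any value. Let $W_{\rm ad}(\varepsilon)$ and $W_{\rm non}(\varepsilon)$ be the infimal worst-case expected costs of adaptive and of non-adaptive algorithms with worst-case error at most $\varepsilon$. The worst case is over $K\in\mathcal K$ and all noise satisfying Assumption 2.1.

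All constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,p,\sigma,\Lambda$ and, in Section 4, on $\rho$. These parameters are known to the algorithms.

### 2.1 Local Geometry

Put $\gamma=\min\{\alpha,2\}$. Since $|P_y|\le1+\Lambda$ on $B(y,1)$, the coefficients of $P_y$ are bounded. Hence there is a constant $A\ge2$ with

$$|f(x)-\nu_y\cdot(x-y)|\le A|x-y|^\gamma\qquad(y\in\mathcal L_0,\ x\in\mathbb R^d).\tag{2.1}$$

Let $\pi(z)$ be the lexicographically first nearest point to $z$ in $\mathcal L_0$, and put $\nu(z)=\nu_{\pi(z)}$. The function $f$ is affine with slope $\pm1$ on the segment from $\pi(z)$ to $z$, so (2.1) gives

$$z=\pi(z)+f(z)\nu(z).$$

**Lemma 2.5.** *For $K\in\mathcal K$ and $y,y'\in\mathcal L_0$ we have $|\nu_y-\nu_{y'}|\le6A|y-y'|^{\gamma-1}$. Moreover $\mathcal H(\mathcal L_0)\lesssim1$, and for all $a>0$,*

$$|\{x\in D:|f(x)|\le a\}|\lesssim a,\qquad\int_D(a+|f|)^{-p}\lesssim a^{1-p}.\tag{2.2}$$

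*Proof.* Let $|v|=|y-y'|=r$. Apply (2.1) to $f(y+v)$ at both $y$ and $y'$, and to $f(y)=0$ at $y'$. This gives $|(\nu_y-\nu_{y'})\cdot v|\le6Ar^\gamma$, which proves the first claim.

Together with (2.1), this implies $|\nu_{y_0}\cdot(y-y')|\le|y-y'|/2$ whenever $y,y',y_0\in\mathcal L_0$ lie in a ball of a small fixed radius. Thus $\mathcal L_0$ lies in boundedly many Lipschitz graphs, and is covered by $O(a^{1-d})$ balls of any radius $a\le1$. This bounds $\mathcal H(\mathcal L_0)$ and gives the first part of (2.2). The second follows by summing over dyadic ranges of $|f|$. ∎

Fix $\tau>0$ with $24A\tau\le1$ and $A(3\tau)^{\gamma-1}\le1/2$. The next lemma extends (2.1) from balls to long tubes. Part (b) is the classical geometry of sets of positive reach [13].

**Lemma 2.6.** *Let $K\in\mathcal K$ and $y\in\mathcal L_0$.*

*(a) If $0<w\le\tau$, $|s|\le\tau w^{2-\gamma}$, $u\perp\nu_y$ and $|u|\le w$, then $|f(y+s\nu_y+u)-s|\le33Aw^\gamma$.*

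*(b) If $\alpha\ge2$ and $|s|\le\tau$, then $f(y+s\nu_y)=s$ and $\pi(y+s\nu_y)=y$. Furthermore, $|\nu(x)-\nu(x')|\le|x-x'|/\tau$ on $\{|f|\le\tau\}$.*

*Proof.* (a) Put $x=y+s\nu_y+u$. By symmetry assume $s\ge0$. Comparing with $y+u$ gives $|f(x)|\le s+Aw^\gamma$. This proves the upper bound, and also the lower bound when $s\le16Aw^\gamma$.

Let $s>16Aw^\gamma$. Take any $y'=y+s'\nu_y+u'$ with $u'\perp\nu_y$ and $f(y')\le0$. If $|y'-y|>3\tau$, then $|x-y'|\ge s$. Otherwise (2.1) gives $s'\le A(|s'|^\gamma+|u'|^\gamma)$, and the choice of $\tau$ yields

$$s'\le2A|u'|^\gamma\le8Aw^\gamma+4Aw^{\gamma-2}|u-u'|^2.$$

Therefore

$$|x-y'|^2\ge s^2-2ss'+|u-u'|^2\ge s^2-16Asw^\gamma\ge(s-16Aw^\gamma)^2.$$

So $x$ is at distance at least $s-16Aw^\gamma>0$ from $\{f\le0\}$, which proves (a).

(b) Letting $w\to0$ in (a) gives $f(y+s\nu_y)=s$. Let $x=y+s\nu_y$ and $x'=y'+s'\nu_{y'}$, with $y,y'\in\mathcal L_0$ and $|s|,|s'|\le\tau$. Then $|s-s'|\le|x-x'|$, and so

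$$|y-y'|\le2|x-x'|+6A\tau|y-y'|.$$

Hence $|y-y'|\le4|x-x'|$ and $|\nu_y-\nu_{y'}|\le24A|x-x'|$. Both remaining claims follow. ∎

**Definition 2.7.** Let $w_0=(\tau/4)^{1/(\gamma-1)}$. The *scales* are $w_\ell=2^{-\ell}w_0$, $\ell\ge0$. For a scale $w$ put $t(w)=\tau w^{2-\gamma}/4$, so that $w\le t(w)\le\tau/4$. For a unit vector $\nu$ and $0<\kappa\le1$ define the tubes

$$T_\kappa(z,\nu,w)=\{z+s\nu+u:\ |s|\le\kappa t(w),\ u\perp\nu,\ |u|\le\kappa w\},\qquad T=T_1.$$

Tubes centred in $B$ lie in $D$. The volume of $T(z,\nu,w)$ has order $w^m$, where

$$m:=d+1-\gamma=d-1+(2-\alpha)_+.$$

The key fact is that two sets which disagree at a point have distance functions that differ on a whole tube. Primes denote the objects attached to a second set $K'$.

**Proposition 2.8.** *There are constants $C_1$ and $\kappa\in(0,1/4]$ with the following property. For $K,K'\in\mathcal K$ and $z\in K\triangle K'$, there are a scale $w$ with $|f(z)|\le C_1w^\alpha$ and a tube*

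$$T_\kappa(x_1,\nu_1,w)\subset T(z,\nu(z),w)\cap T(z,\nu'(z),w)\tag{2.3}$$

*on which $|f-f'|\ge w^\alpha/2$.*

*Proof.* Write $\nu=\nu(z)$, $\nu'=\nu'(z)$, $\theta=|\nu-\nu'|$ and

$$a=|f(z)-f'(z)|=|f(z)|+|f'(z)|>0.$$

Put $A_1=\max\{140A,2^{\alpha+4}\Lambda\}$. Let $w$ be the largest scale for which $a\ge A_1w^\alpha$ or $\theta\ge A_1w^{\gamma-1}$, and put $t=t(w)$. By maximality, or by $a\le4$ and $\theta\le2$ when $w=w_0$,

$$a\le C_1w^\alpha,\qquad\theta\le C_1w^{\gamma-1}.\tag{2.4}$$

Since $tw^{\gamma-1}\le w$, the inclusion (2.3) holds for small $\kappa$ whenever $|x_1-z|\le w/2$ and $|\nu_1-\nu|\lesssim w^{\gamma-1}$. Each case below makes such a choice.

*Case 1: $a\ge w$.* By (2.4), $w\gtrsim1$. For small $\kappa$ the tube $T_\kappa(z,\nu,w)$ lies in $B(z,w/4)$, where $|f-f'|\ge w/2$.

*Case 2: $a<w$, and either $\alpha\le2$ or $\theta\ge A_1w^{\gamma-1}$.* Then $a+\theta w\ge A_1w^\gamma$. Put

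$$q(x)=(f-f')(z)+(\nu-\nu')\cdot(x-z).$$

By Lemma 2.6(a), $|f-f'-q|\le66Aw^\gamma$ on the right side of (2.3). Choose $x_1$ with $|x_1-z|\le w/2$ and $|q(x_1)|=a+\theta w/2\ge70Aw^\gamma$, and take $\nu_1=\nu$. Since $(\nu-\nu')\cdot\nu=\theta^2/2$, on $T_\kappa(x_1,\nu,w)$ we have

$$|q-q(x_1)|\le\kappa(t\theta^2/2+w\theta)\lesssim\kappa w^\gamma.$$

For small $\kappa$ this gives $|f-f'|\ge w^\gamma\ge w^\alpha$ there.

*Case 3: $\alpha>2$ and $A_1w^\alpha\le a<w$.* Put $Q=P_{\pi(z)}-P'_{\pi'(z)}$. On $B(z,w)$ we have $|f-f'-Q|\le2\Lambda(2w)^\alpha\le a/8$. Let $x_1$ maximise $|Q|$ on the closed ball of radius $w/2$ about $z$, so that $|Q(x_1)|\ge7a/8$. Equivalence of norms on polynomials gives $|\nabla Q|\lesssim|Q(x_1)|/w$ on $B(z,w)$. Hence, for small $\kappa$ and after exchanging $K$ and $K'$ if necessary,

$$f-f'\ge a/4\qquad\text{within distance }2\kappa w\text{ of }x_1.$$

We transport this inequality along the normals of $K$. Take $\nu_1=\nu(x_1)$. Let $x=x_1+s\nu_1+u$ with $0\le s\le\kappa t$ and $|u|\le\kappa w$, and put $x^*=x-s\nu(x)$. Lemma 2.6(b) gives $|\nu_1-\nu|\lesssim w$ and $|\nu(x)-\nu_1|\le|u|/\tau$. Thus $|x^*-x_1|\le2\kappa w$.

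The same lemma gives $f(x)=f(x^*)+s$, while $f'(x)\le f'(x^*)+s$. So $(f-f')(x)\ge a/4\ge w^\alpha$. This covers one half of $T_\kappa(x_1,\nu_1,w)$, which contains a translate of $T_{\kappa/2}(x_1,\nu_1,w)$. Replacing $\kappa$ by $\kappa/2$ finishes the proof. ∎

### 2.2 The Reconstruction Algorithm

Put $\kappa_0=\kappa/(1+\sqrt d)$. For each scale $w$, choose a maximal $w/t(w)$-separated set of unit vectors. For each such vector $v$, tile $\mathbb R^d$ by closed rectangular boxes with side $\kappa_0t(w)$ along the *axis* $v$ and all other sides $\kappa_0w$. These are the *test boxes* of scale $w$.

**Lemma 2.9.** *Every tube $T_\kappa(x,\nu,w)$ contains a test box of scale $w$. Every tube $T(z,\nu,w)$ contains $O(1)$ such boxes, and their axes are within $O(w/t(w))$ of $\pm\nu$.*

*Proof.* For the first claim, take an axis within $w/t(w)$ of $\nu$ and a box with this axis containing $x$.

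If a box with axis $v$ lies in $T(z,\nu,w)$, then the component of $\kappa_0t(w)v$ orthogonal to $\nu$ has length at most $2w$. This bounds the angle and leaves $O(1)$ possible axes. Each axis contributes $O(1)$ boxes, by comparison of volumes. ∎

**Algorithm 1.** The input is a finite set $X\subset D$, values $Y(x)$ for $x\in X$, and a tolerance $0<\varepsilon\le w_0^\alpha$.

1. Let $L$ be the first level with $w_L^\alpha\le\varepsilon$. In each test box $\square$ meeting $X$, let $x_\square$ be the lexicographically first point of $X\cap\square$.
2. Say that $K'\in\mathcal K$ *fails* at $(z,w)$ if some test box $\square\subset T(z,\nu'(z),w)$ of scale $w$ either misses $X$ or has $|Y(x_\square)-f'(x_\square)|\ge w^\alpha/4$.
3. The *score* of $K'$ at $z$ is the largest $w\in\{w_0,\dots,w_L\}$ at which it fails, or zero if there is none.
4. Return the set $\hat K$ of those $z\in B$ that belong to some candidate of minimal score at $z$.

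*Remark 2.10.* Scores take finitely many values, so the minimum exists. The class $\mathcal K$ is compact under uniform convergence of $f_K$ on $D$. Membership in $\hat K$ is thus defined by finitely many Boolean operations on projections of Borel sets, and is universally measurable. We do not claim that the minimisation is computationally efficient.

## 3 Complexity Analysis

We first bound the error of Algorithm 1 for an arbitrary point set. We then choose the points, prove lower bounds, and combine the results.

### 3.1 Error Analysis

For the true set $K$ and a scale $w$, define

$$G(w)=\{z\in B:\ |f(z)|\le C_1w^\alpha,\text{ and a test box of scale }w\text{ in }T(z,\nu(z),w)\text{ misses }X\}.$$

By (2.2), $|G(w)|\lesssim w^\alpha$.

**Proposition 3.1.** *If $K\in\mathcal K$ and $\mathbb E|Y(x)-f(x)|^p\le\varepsilon^p$ for all $x\in X$, then Algorithm 1 satisfies*

$$\mathbb E|K\triangle\hat K|\lesssim\varepsilon+\sum_{\ell=0}^L|G(w_\ell)|.$$

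*Proof.* Let $z\in K\triangle\hat K$. Then $z\in K\triangle K'$ for some candidate $K'$ of minimal score at $z$. Take $w$ from Proposition 2.8. If $w<w_L$, then $|f(z)|\le C_1\varepsilon$.

Otherwise, the tube in (2.3) contains a test box, and this box makes at least one of $K,K'$ fail at $(z,w)$. Since $K'$ has minimal score, the score of $K$ is at least $w$. So there is $\ell\le L$ such that $K$ fails at $(z,w_\ell)$ and $|f(z)|\le C_1w_\ell^\alpha$.

For fixed $z\notin G(w_\ell)$ in this band, Lemma 2.9 and Markov's inequality bound the probability of failure by $C(\varepsilon/w_\ell^\alpha)^p$. Integrating with (2.2) gives

$$\mathbb E|K\triangle\hat K|\lesssim\varepsilon+\sum_{\ell=0}^L|G(w_\ell)|+\varepsilon^p\sum_{\ell=0}^Lw_\ell^{\alpha(1-p)}.$$

The last term is $O(\varepsilon)$, because $p>1$ and $w_L^\alpha\asymp\varepsilon$. ∎

### 3.2 Work Analysis

It suffices to put a point in every test box. Let $H=\kappa_0t(w_L)/(2\sqrt d)$ and $h=\kappa_0w_L/(2\sqrt d)$, and define

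$$X_\varepsilon=\bigcup_{i=1}^d\{x\in D:\ x_i\in H\mathbb Z,\ x_j\in h\mathbb Z\text{ for }j\ne i\}.$$

This is a fine grid on the faces of a mesh of size $H$. For $\alpha\ge2$, the size $H$ does not depend on $\varepsilon$.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.3, Algorithm 1 on $X_\varepsilon$ attains error $O(\varepsilon)$ at cost $O(\varepsilon^{-1/\beta-m/\alpha})$. The same holds for $\lceil\varepsilon^{-m/\alpha}\rceil$ independent uniform points in $D$.*

*Proof.* Evaluate each point with $L^p$ accuracy $\varepsilon$, at cost $O(\varepsilon^{-1/\beta})$. We have $\#X_\varepsilon\lesssim H^{-1}h^{1-d}\asymp\varepsilon^{-m/\alpha}$.

Consider a test box in $D$ of scale at least $w_L$. Along the middle half of its central axis, some coordinate varies by at least $H$. So this segment meets a hyperplane $x_i\in H\mathbb Z$, at a point whose distance from the boundary of the box is at least $\kappa_0w_L/4=\sqrt d\,h/2$. Rounding the other coordinates gives a point of $X_\varepsilon$ in the box. Hence $G(w_\ell)$ is empty for all $\ell\le L$.

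For $N=\lceil\varepsilon^{-m/\alpha}\rceil$ random points, Lemma 2.9 gives $\mathbb E|G(w)|\lesssim w^\alpha\exp(-cNw^m)$. The sum over scales is $O(\varepsilon)$. ∎

*Remark 3.3.* If $\alpha\le2$ and all errors are bounded by $\varepsilon$, an explicit rule suffices: give $z\in B$ the sign of $Y(x)$ at a point $x\in X_\varepsilon$ maximising $|Y(x)|-|x-z|$.

To see this, let $f(z)>0$, $w=w_L$ and $t=t(w)$. Points with $Y(x)\le0$ have objective at most $\varepsilon-f(z)$. If $f(z)\le t$, there is a point $x=z+s\nu(z)+u$ of $X_\varepsilon$ with $t/2\le s\le t$, $u\perp\nu(z)$ and $|u|\le w$. Its objective is at least $-C\varepsilon$, by Lemma 2.6(a) and $|x-z|\le s+w^2/t$. If $f(z)>t$, the same bound holds at a point of $X_\varepsilon$ within $t/2$ of $z$. So the sign is correct once $f(z)>(C+1)\varepsilon$. The case $f(z)<0$ is symmetric.

For $\alpha<2$ we also need an adaptive scheme. We use a simple version of the cell refinement in [1].

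**Lemma 3.4.** *If $1<\alpha<2$, then $W_{\rm ad}(\varepsilon)\lesssim\varepsilon^{-1/\beta-(d-1)/\alpha}$.*

*Proof.* Choose a dyadic $h_*\in[\varepsilon,1]$ with $h_*^\alpha\asymp\varepsilon$, and take all values $Y$ with $L^p$ accuracy $\varepsilon$. Start from the unit cubes of $D$. For a cube of side $h$ and centre $c$, proceed as follows.

- If $|Y(c)|>\sqrt d\,h$, stop and give the cube the sign of $Y(c)$.
- Otherwise, if $h>h_*$, split it into $2^d$ cubes.
- Otherwise, use the sign of the multilinear interpolant $IY$ of its vertex values.

Let $z$ lie in a fixed dyadic cube of side $h\ge h_*$. Stopping with the wrong sign at $z$ requires $|Y(c)-f(c)|\ge|f(z)|+\sqrt d\,h/2$. By Markov's inequality and (2.2), these mistakes contribute $O(\sum_h\varepsilon^ph^{1-p})=O(\varepsilon)$ to the error.

Not stopping requires $|Y(c)-f(c)|\ge|f(z)|-3\sqrt d\,h/2$, which has probability $O(h^p(h+|f(z)|)^{-p})$. Integrating in $z$ shows that the expected number of such cubes of side $h$ is $O(h^{1-d})$. The expected total number of calls is therefore $O(h_*^{1-d})$.

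On the last level, the Lipschitz bound and (2.1) at $\pi(z)$ give

$$|f(z)-If(z)|\lesssim\min\{h_*,(h_*+|f(z)|)^\alpha\}.$$

Hence $|f(z)-If(z)|\le|f(z)|/2$ once $|f(z)|\ge C\varepsilon$. A wrong sign then requires an error of at least $|f(z)|/2$ at some vertex. By (2.2), the last level also contributes $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant proves the lemma. ∎

### 3.3 Lower Bounds

A small bump on the boundary can change the distance function far away. To confine its influence, we surround it by a ridge and a trench.

Write $x=(\bar x,x_d)$. Fix a smooth convex body in $B(0,1/2)\cap\{x_d\le0\}$ that contains the cylinder $\{|\bar x|\le1/4,\ -1/4\le x_d\le0\}$. Fix two smooth radial functions on $\mathbb R^{d-1}$:

- $\phi$ is supported in $\{1/2<|u|<1\}$ and has range $[-1,1]$;
- $\psi$ is supported in $\{|u|<1/4\}$ and has range $[0,1/2]$.

Let $b>0$ be small and put $a=b^\alpha$. Choose $J\asymp b^{1-d}$ points $c_j\in\mathbb R^{d-1}$ that are $3b$-separated and satisfy $|c_j|\le1/8$. For $\omega\in\{0,1\}^J$, obtain $K_\omega$ by replacing the flat top of the body with the graph of

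$$g_\omega(\bar x)=a\sum_{j=1}^J(\phi+\omega_j\psi)\Big(\frac{\bar x-c_j}{b}\Big).$$

The $C^\alpha$ norms of the $g_\omega$ are uniformly bounded. By Example 2.4, all translates $K_\omega+\zeta e_d$ with $0\le\zeta\le1/4$ belong to $\mathcal K$, provided $\Lambda\ge\Lambda_0(d,\alpha)$. Write $f_\omega=f_{K_\omega}$.

**Lemma 3.5.** *For all $\omega,\omega'$ we have $|f_\omega-f_{\omega'}|\le a$. If $\omega$ and $\omega'$ differ only in coordinate $j$, then $f_\omega=f_{\omega'}$ outside*

$$V_j=\{x:\ |\bar x-c_j|<b,\ |x_d|<a+b^2/a\}.$$

*The cylinders $V_j$ are disjoint.*

*Proof.* The two boundaries are within Hausdorff distance $a/2$. A point where the signs differ lies between the two graphs, and so within $a/2$ of each. This proves the first claim.

Let $x\notin V_j$. The two signs agree at $x$. It therefore suffices to show that no point $y$ of either graph with $|\bar y-c_j|\le b/4$ is a nearest boundary point to $x$. Note that $0\le y_d\le a/2$.

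Consider the ray from $c_j$ through $\bar x$, or any ray from $c_j$ if $\bar x=c_j$. Above the part of this ray at distances between $b/2$ and $b$, the two graphs coincide and attain every height in $[-a,a]$.

If $|\bar x-c_j|\ge b$, choose such a graph point $v$ with $v_d=y_d$. Then $|\bar x-\bar v|\le|\bar x-c_j|-b/2<|\bar x-\bar y|$, so $v$ is closer to $x$ than $y$ is.

Otherwise $|x_d|\ge a+b^2/a$. Choose $v$ with $v_d=a\operatorname{sign}x_d$. Then

$$|x-v|^2\le b^2+(|x_d|-a)^2<(|x_d|-a/2)^2\le|x-y|^2.\qquad∎$$

Let $\sigma_0=\sigma/\max\{1,\|N(0,1)\|_{L^p}\}$ and $M_*=\max\{1,(\sigma_0/a)^{1/\beta}\}$. We use either of two noise models, translated along with the set.

- **(D)** A call with $M<M_*$ returns $f_{(0,\dots,0)}(x)$. Any other call returns $f_\omega(x)$.
- **(G)** For $1/2\le\beta<\infty$, each call has a fresh independent $N(0,\sigma_0^2M^{-2\beta})$ error.

Both satisfy Assumption 2.1. The next lemma is Assouad's argument [14, Ch. 2] with a cap on the budget.

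**Lemma 3.6.** *Fix $\zeta$, let $\omega$ be uniform, and let $K=K_\omega+\zeta e_d$. For an algorithm of finite expected cost, let $W_j$ be the budget spent in $V_j+\zeta e_d$. Under (D) or (G),*

$$\mathbb E|K\triangle\hat K|\ge c\,ab^{d-1}\Big(\frac J4-\frac1{M_*}\sum_{j=1}^J\mathbb EW_j\Big).$$

*Proof.* By translation, take $\zeta=0$. The region $\{0<x_d\le a\psi((\bar x-c_j)/b)\}$ has volume of order $ab^{d-1}$. It lies in $K$ if $\omega_j=1$ and misses $K$ otherwise. Put $\hat\omega_j=1$ if $\hat K$ covers more than half of it, and $\hat\omega_j=0$ otherwise. Each wrong bit contributes at least half this volume to the error.

Condition on the other bits. Modify the algorithm so that it halts instead of making a call that would bring $W_j$ to $M_*$ or more. By Lemma 3.5, calls outside $V_j$ have the same conditional law for both values of $\omega_j$.

Under (D), the two transcripts of the modified algorithm have the same law. Under (G), let $M_i$ be the budgets of its calls in $V_j$. The chain rule bounds the Kullback–Leibler divergence by

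$$\tfrac12\,\mathbb E\sum_i(M_i/M_*)^{2\beta}\le\tfrac12,$$

since $\sum_iM_i<M_*$ and $2\beta\ge1$. By Pinsker's inequality, any test based on this transcript errs with probability at least $1/4$.

The modification matters only when $W_j\ge M_*$. Therefore $\mathbb P(\hat\omega_j\ne\omega_j)\ge1/4-\mathbb EW_j/M_*$. Summing over $j$ proves the lemma. ∎

### 3.4 Optimal Cost

**Theorem 3.7.** *Let $d\ge2$, $\alpha>1$, $1<p<\infty$, $0<\beta\le\infty$ and $\Lambda\ge\Lambda_0(d,\alpha)$. Under Assumptions 2.1 and 2.3, for all sufficiently small $\varepsilon$,*

$$W_{\rm ad}(\varepsilon)\asymp\varepsilon^{-\frac1\beta-\frac{d-1}\alpha},\qquad W_{\rm non}(\varepsilon)\asymp\varepsilon^{-\frac1\beta-\frac{d-1}\alpha-\frac{(2-\alpha)_+}\alpha}.$$

*Deterministic algorithms attain the upper bounds. The lower bounds hold for randomised algorithms, and for $1/2\le\beta<\infty$ they hold even under independent centred Gaussian noise.*

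*Proof.* The upper bounds follow from Lemmas 3.2 and 3.4, after rescaling $\varepsilon$ by a constant.

For the lower bounds, take $a=C\varepsilon$ with $C$ large. By Lemma 3.6, error at most $\varepsilon$ forces, for every $\zeta$,

$$\sum_j\mathbb EW_j\ge JM_*/8\gtrsim\varepsilon^{-1/\beta-(d-1)/\alpha}.\tag{3.1}$$

The cylinders are disjoint, so this proves the adaptive bound. It also proves the non-adaptive bound for $\alpha\ge2$.

Now let $\alpha<2$ and let the algorithm be non-adaptive, with total cost $W$. Draw $\zeta$ uniformly from $[0,1/4]$. The points and budgets are independent of $\zeta$. Each point lies in $\bigcup_j(V_j+\zeta e_d)$ with probability at most $8(a+b^2/a)\le16b^{2-\alpha}$. Averaging (3.1) gives $16b^{2-\alpha}\,\mathbb EW\ge JM_*/8$, which is the claim. ∎

## 4 Uniform Grids and Lattices

Signed distance data are often available only on a grid. For a finite set $X\subset D$ and a class $\mathcal C\subset\mathcal K$, let $e(X,\varepsilon,\mathcal C)$ be the minimax error over $\mathcal C$ given one value at each point of $X$, with arbitrary noise of $L^p$ norm at most $\varepsilon$. Write $X^h=h\mathbb Z^d\cap D$.

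Throughout, $0<h\le1$ and $0\le\varepsilon\le1$. In proofs we may assume that $h$ is small. For $h$ bounded below, the upper bounds are trivial and the lower bounds follow by passing to a finer lattice.

**Proposition 4.1.** *For $\alpha>1$ and $\Lambda$ sufficiently large in terms of $d$ and $\alpha$, we have $e(X^h,\varepsilon,\mathcal K)\asymp\varepsilon+h^\alpha$.*

*Proof.* The set $G(w)$ is empty for $w>Ch$. Proposition 3.1 with tolerance $\varepsilon+h^\alpha$ gives the upper bound, which is trivial if this tolerance exceeds $w_0^\alpha$.

For the lower bound, use Lemma 3.6 with $b=h/4$ and $c_j\in h(\mathbb Z^{d-1}+e_1/2)$. No grid point lies in any $V_j$, so even exact values leave an error of order $h^\alpha$. Finally, the concentric balls of radii $1/2$ and $1/2+\varepsilon/4$ can produce identical noisy data. This gives the term $\varepsilon$. ∎

This example uses a flat face aligned with the grid. The next assumption excludes such faces.

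**Assumption 4.2.** For every unit vector $e$ and every $s>0$,

$$\mathcal H\{y\in\mathcal L_0:|\nu_y\cdot e|\le s\}\le\rho s.$$

Let $\mathcal K^\circ$ consist of the sets in $\mathcal K$ that satisfy this assumption. It holds for $C^2$ convex bodies with Gaussian curvature bounded below, by a change of variables through the Gauss map. Define

$$R(h)=\begin{cases}h^{\alpha d/(d-1)},&\alpha<d-1,\\ h^d\log(2/h),&\alpha=d-1,\\ h^{\alpha+1},&\alpha>d-1.\end{cases}$$

We use Khinchine's flatness theorem [15]: if a convex body $S$ misses a translate of a full-rank lattice $\mathbb L$, then some non-zero $k$ in the dual lattice $\mathbb L^*$ satisfies

$$\max_{x\in S}k\cdot x-\min_{x\in S}k\cdot x\le C_d.\tag{4.1}$$

### 4.1 Upper Bound

**Lemma 4.3.** *If $\alpha\ge2$, then $e(X^h,\varepsilon,\mathcal K^\circ)\lesssim\varepsilon+R(h)$. If the grid is rotated uniformly at random, the same bound on the expected error holds for every $K\in\mathcal K$.*

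*Proof.* Let $z\in G(w)$, and let $v$ be the axis of a test box responsible for this. The box contains a ball of diameter $\kappa_0w$ and a segment of length $\kappa_0\tau/4$ parallel to $v$. By (4.1), there is $k\in\mathbb Z^d\setminus\{0\}$ with $|k|\lesssim h/w$ and $|k\cdot v|\lesssim h$. Lemma 2.9 then gives

$$|k\cdot\nu(z)|\lesssim h+|k|w\lesssim h.$$

In particular $w\lesssim h$, so $C_1w^\alpha\le\tau$ for small $h$.

The map $(y,s)\mapsto y+s\nu_y$ is Lipschitz on $\mathcal L_0\times[-\tau,\tau]$. Hence

$$|G(w)|\lesssim w^\alpha\sum_{0<|k|\le Ch/w}\mathcal H\{y\in\mathcal L_0:|k\cdot\nu_y|\le Ch\}\lesssim w^\alpha\sum_{0<|k|\le Ch/w}\frac h{|k|}\lesssim h^dw^{\alpha-d+1}.\tag{4.2}$$

Put $w_*=h^{d/(d-1)}$. Use $|G(w)|\lesssim w^\alpha$ for $w\le w_*$, and (4.2) for larger $w$. This gives

$$\sum_\ell|G(w_\ell)|\lesssim w_*^\alpha+h^d\sum_{w_*<w_\ell\le Ch}w_\ell^{\alpha-d+1}\lesssim R(h).$$

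Now apply Proposition 3.1 with tolerance $\varepsilon+R(h)$.

For a uniform random rotation $O$, the vector $k$ in (4.2) becomes $Ok$. For each $y$ we have $\mathbb P(|Ok\cdot\nu_y|\le Ch)\lesssim h/|k|$. Since $\mathcal H(\mathcal L_0)\lesssim1$, the bound (4.2) holds in expectation without Assumption 4.2. ∎

### 4.2 Lower Bound

For a ball centred at the origin, a sample at $x$ touches the boundary in the direction $x/|x|$. Gaps between these directions leave room for hidden perturbations.

Let $\Theta=\{x/|x|:x\in X\setminus\{0\}\}$, with $\Theta=\{e_1\}$ if this set is empty. Put

$$\delta(\theta)=\operatorname{dist}(\theta,\Theta),\qquad I(X)=\int_{S^{d-1}}\delta^\alpha\,d\mathcal H.$$

**Lemma 4.4.** *Let $\alpha\ge2$, and let $\Lambda$ and $\rho$ be sufficiently large in terms of $d$ and $\alpha$. Then $e(X,0,\mathcal K^\circ)\gtrsim I(X)$ for every finite $X\subset D$.*

*Proof.* By the Vitali covering lemma there are disjoint balls $B(\theta_i,r_i)$, with $\theta_i\in S^{d-1}$ and $r_i=\delta(\theta_i)/2$, whose fivefold dilates cover $S^{d-1}\setminus\Theta$. On the $i$th dilate, $\delta\le7r_i$. We can therefore keep finitely many of these balls with $\sum_ir_i^{\alpha+d-1}\gtrsim I(X)$.

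Fix a smooth $\chi\ge0$ supported in $B(0,1/2)$ and equal to one near the origin. The function

$$u(\theta)=\sum_ir_i^\alpha\chi\big((\theta-\theta_i)/r_i\big)$$

vanishes on $\Theta$ and has $C^\alpha$ norm $O(1)$. Let $K$ be the closed ball of radius $1/2$ about the origin, and let

$$K'=\{r\theta:\ \theta\in S^{d-1},\ 0\le r\le1/2+c\,u(\theta)\}.$$

Since $\alpha\ge2$, for a small $c=c(d,\alpha)$ the set $K'$ is convex with principal curvatures in $[1,4]$. Thus $K,K'\in\mathcal K^\circ$, and $|K'\setminus K|\gtrsim I(X)$.

Write $x\in X$ as $|x|\theta$ with $\theta\in\Theta$. The point $\theta/2$ lies on both boundaries. A supporting hyperplane of $K'$ there also supports $K$, so

$$K\subset K'\subset\{v:v\cdot\theta\le1/2\}.$$

Signed distance is monotone under inclusion, and the first and last sets both have signed distance $|x|-1/2$ at $x$. Hence $f_K=f_{K'}$ on $X$. Every algorithm therefore has error at least $|K'\setminus K|/2$ on one of the two sets. ∎

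**Lemma 4.5.** *Let $\alpha\ge2$ and $X=(x_0+\mathbb L)\cap D$, where $\mathbb L$ is any lattice of covolume $h^d$ and $x_0\in\mathbb R^d$. Then $I(X)\gtrsim R(h)$.*

*Proof.* If $X\subset\{0\}$, then $I(X)\gtrsim1$, so assume otherwise.

For $k\in\mathbb L^*\setminus\{0\}$, the numbers $k\cdot x$ with $x\in X$ lie in one coset of $\mathbb Z$. After replacing $k$ by $-k$ if necessary, none lies in $(0,1/2)$. Put $\eta=1/(12\sqrt d)$. Since $|x|\le2\sqrt d$, no $\theta\in\Theta$ has $0<k\cdot\theta<3\eta$. Consequently

$$\delta\ge\eta/|k|\quad\text{on}\quad S_k=\{\theta\in S^{d-1}:\eta\le k\cdot\theta\le2\eta\}.$$

Moreover $\mathcal H(S_k)\asymp1/|k|$ when $|k|\ge1$.

Let $\lambda$ be the length of a shortest non-zero vector of $\mathbb L^*$. Using this vector, or a multiple of length in $[1,2]$ if $\lambda<1$, we obtain

$$I(X)\gtrsim(1+\lambda)^{-\alpha-1}.\tag{4.3}$$

*Case $\alpha>d-1$.* Minkowski's theorem gives $\lambda\lesssim1/h$, so (4.3) is the claim.

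*Case $\alpha<d-1$.* If $\lambda\le C_d$, use (4.3). Otherwise (4.1) shows that every closed unit ball meets $x_0+\mathbb L$. The Voronoi cells of the points of $X$ in this lattice then lie in $[-3,3]^d$, so $\#X\le6^dh^{-d}$. It follows that $\delta\gtrsim h^{d/(d-1)}$ on at least half of the sphere.

*Case $\alpha=d-1$.* Here $d\ge3$. Put $\mu=(\log(1/h))^{1/d}$. If $\lambda\le1/(h\mu)$, then (4.3) suffices, so assume $\lambda>1/(h\mu)$.

Put $n=h^{-1/(d+2)}$. Let $F$ contain one vector from each pair $\pm k$ of primitive vectors of $\mathbb L^*$ with $|k|\le n/h$, with the sign chosen as above. A packing argument gives $\#F\lesssim(n\mu)^d$. We show that the strips $S_k$, $k\in F$, are nearly disjoint.

Distinct $k,k'\in F$ are not parallel. By Minkowski's theorem in the plane they span, their parallelogram has area $\Delta\gtrsim\lambda^2$. The projection of $S_k\cap S_{k'}$ onto this plane lies in a parallelogram of area $\eta^2/\Delta$, whose points have norm at most

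$$2\eta(|k|+|k'|)/\Delta\lesssim nh\mu^2.$$

For small $h$ this norm is at most $1/2$. On the disc of radius $1/2$, the projection of spherical measure has bounded density. Thus $\mathcal H(S_k\cap S_{k'})\lesssim h^2\mu^2$.

Since $\mathcal H(S_k)\gtrsim h/n$, the fraction of $S_k$ covered by other strips is $O(hn^{d+1}\mu^{d+2})$. This tends to zero with $h$. Therefore

$$I(X)\gtrsim\sum_{k\in F}|k|^{-d}\gtrsim\sum_{k\in\mathbb L^*,\ 0<|k|\le n/h}|k|^{-d}.$$

The second inequality holds because every non-zero lattice vector is a multiple of a primitive one and $\sum_{j\ge1}j^{-d}<\infty$.

By averaging over translates, some ball of radius $r/2$ contains at least $c(hr)^d$ points of $\mathbb L^*$. Taking differences shows that the number $N(r)$ of non-zero vectors of length at most $r$ satisfies $N(r)\gtrsim(hr)^d$ for $r\ge C/h$. The last sum is therefore at least

$$d\int_{C/h}^{n/h}N(r)r^{-d-1}\,dr\gtrsim h^d\log(1/h).\qquad∎$$

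**Theorem 4.6.** *Let $d\ge2$, $\alpha\ge2$ and $1<p<\infty$, and let $\Lambda$ and $\rho$ be sufficiently large in terms of $d$ and $\alpha$. For $0<h\le1$ and $0\le\varepsilon\le1$,*

$$e(X^h,\varepsilon,\mathcal K^\circ)\asymp\varepsilon+R(h).$$

*The lower bound holds uniformly over all translates of all lattices of covolume $h^d$.*

*Proof.* Combine Lemmas 4.3–4.5. The term $\varepsilon$ in the lower bound comes from the two concentric balls in Proposition 4.1. ∎

*Remark 4.7.* By Lemma 3.2, exact values at $\lceil h^{-d}\rceil$ independent uniform points give error $O(h^{\alpha d/(d-1)})$ on $\mathcal K$ for every $\alpha\ge2$. On $\mathcal K^\circ$ the cubic grid matches this order when $2\le\alpha<d-1$. When $\alpha\ge\max\{2,d-1\}$, every lattice of the same density is worse by an unbounded factor.

## 5 Conclusions

For signed distance functions satisfying Assumptions 2.1 and 2.3, the exponent $1/\beta+(d-1)/\alpha$ is optimal. The gain from adaptivity has exact order $\varepsilon^{-(2-\alpha)_+/\alpha}$, so it disappears once the level set has bounded curvature. In that range, the extra dimension in the cost of uniform refinement comes from the placement of the grid points, and can be removed without looking at any data.

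Two questions remain open. The first is whether the rates of Algorithm 1 can be attained with arithmetic work close to the evaluation cost. The second concerns grids with independent centred noise. The term $\varepsilon$ in the lower bounds of Section 4 uses biased errors, and averaging along normals may reduce it. The terms $h^\alpha$ and $R(h)$ remain, since they arise already for exact data.
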